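# Inverse Free Methods for Semismooth Equations: the Optimal Worst-Case Exchange of Inversions for Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of avoiding inverses is determined for regular equations that are semismooth of order $\gamma\in(0,1]$ at the solution. Put $\alpha=\log_2(1+\gamma)$. After $N$ rounds of products and $s$ rounds in which inverses are allowed, the least error $e$ that can be guaranteed satisfies
$$\log_2\ln(1/e)=\alpha s+\sqrt{2\alpha N}+O(\log(N+2)).$$
This rate is attained locally in Banach spaces when a crude approximate inverse is available. Its optimality is proved in two models. The first covers methods in $\ell^2$ built from operator sums, products, adjoints and mean-value divided differences, with unrestricted scalar arithmetic. The second covers deterministic programs in the plane that divide only in the inversion rounds and use limited numbers of evaluations and branchings per round. In both models, no inverse free method with bounded work per iteration can guarantee an R-order above one, although Newton's method has order $1+\gamma$. For regular semialgebraic Lipschitz equations, every order below $1+\gamma$ is attained with bounded work from suitable initial data.

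**Key words and phrases.** inverse free method; Ulm method; semismooth equation; divided difference; order of convergence; lower bound.

## 1. Introduction

Let $E_1,E_2$ be Banach spaces, let $\Omega\subset E_1$ be open, and let $F:\Omega\to E_2$. We consider the approximation of a solution $x^*$ of
$$F(x)=0. \tag{1.1}$$

Newton's method solves a linear problem in every iteration. Moser [16] and Ulm [21] replaced this problem by operator products. Ulm's method
$$x_{n+1}=x_n-T_nF(x_n),\qquad T_{n+1}=2T_n-T_nF'(x_{n+1})T_n \tag{1.2}$$
follows each correction with one step of the Schulz iteration [20]. It has order two if $F'$ is Lipschitz and $F'(x^*)$ is invertible [12,21]. Divided differences and weaker continuity conditions are treated in [2,11]. Thus, for smooth equations, accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ operations with or without inverses.

Argyros, Shakhno, Yarmola, Regmi and Shrestha [3] combine three inverse free substeps with Kurchatov divided differences and aim at order four. One purpose of the divided differences is to handle nondifferentiable operators, and two of their test equations contain absolute values. However, their hypotheses force $F'$ to be Lipschitz near $x^*$, and the solutions of these tests lie away from the kinks. It remains to find out what inverse free methods can achieve when smoothness fails at the solution itself. The natural class is the one on which Newton's method is still fast.

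Throughout, $S(x,r)$ is an open ball, and
$$0<\gamma\le1,\qquad p=1+\gamma,\qquad \alpha=\log_2p .$$

**Definition 1.1.** *A map $G:S(x^*,\rho)\to L(E_1,E_2)$ is a Newton derivative of order $\gamma$ for $F$ at the solution $x^*$ if, for some $l>0$,*
$$\|F(x)-G(x)(x-x^*)\|\le l\|x-x^*\|^p,\qquad x\in S(x^*,\rho). \tag{1.3}$$
*A locally Lipschitz map in finite dimension is $\gamma$-order semismooth at $x^*$ [19] if it is directionally differentiable there and (1.3) holds for all selections $G(x)$ from Clarke's generalized Jacobian $\partial F(x)$ [8]. For $\gamma=1$ it is called strongly semismooth.*

If the inverses $G(x)^{-1}$ are uniformly bounded, then $x_{n+1}=x_n-G(x_n)^{-1}F(x_n)$ converges locally with order $p$. We ask how many products are needed to replace some or all of these inverses.

**Definition 1.2.** *A method works in rounds. In a round it evaluates $F$ and $G$ at finitely many stored points. It then computes with the available objects, that is, those stored earlier or just evaluated. Each round is declared at its start to be a product round or an inversion round. We use two models.*

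*(H) Here $E_1=E_2=\ell^2$ and $G=F'$. The method starts with $I$ and finitely many finitely supported vectors. Its evaluations may include the divided differences*
$$[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta$$
*at stored points. The adjoint of an available operator is available. A product round stores finitely many linear combinations of available objects and of products $Tu$, $T_1T_2$, $u\otimes v$ of two such objects. An inversion round may repeat these operations and invert operators any finite number of times. All scalar coefficients are arbitrary.*

*(P) Here $E_1=E_2=\mathbb R^2$, and the method is deterministic and stores real numbers. For a fixed integer $w$, round $k$ evaluates at most $wk$ points. A product round tests the signs of at most $wk$ real polynomials of degree at most two in the available numbers, and then stores finitely many such polynomials. Choices depend on the data only through the signs found so far. An inversion round is exempt from these restrictions on computing: it may store arbitrary functions of the available numbers and choose the rest of the program as an arbitrary function of them.*

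Model (H) contains (1.2) and the Kurchatov-like schemes (1.4)–(1.7) of [3] with mean-value divided differences. Since coefficients are arbitrary, it also allows inner products, line searches, Krylov and Anderson acceleration, and Broyden updates. Model (P) allows branching and all manipulations of coordinates, but a division by a data-dependent number needs an inversion round. Some such restriction is necessary in fixed dimension, where Gaussian elimination takes boundedly many scalar operations.

The answer is given by the quantity
$$\Delta(N,s)=p^s\,2^{\sqrt{2\alpha N}}. \tag{1.4}$$
With $N$ product rounds and $s$ inversion rounds, the error can be reduced to $O(\exp(-c\Delta))$ under the conditions (A) of Section 2. Our main results, Theorems 3.2 and 3.3, show that in neither model can a method guarantee an error below $\exp(-(N+2)^C\Delta)$. This holds even when $F-I$ has an arbitrarily small Lipschitz constant. For $\gamma=1$, the accuracy guaranteed by $K$ Newton steps therefore costs $(\frac12+o(1))K^2$ inverse free rounds.

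The upper estimate comes from an inexact Newton method (compare [15]), and its analysis is standard. The new point is that no other use of products and memory does essentially better. The secant methods of [18] and the lazy Hessian method of [1] handle semismooth problems, but they retain the linear solves. Lower bounds of order $\log\log(1/\varepsilon)$ are known for square roots [7] and for second-order oracles [4]. Recent bounds concern matrix-vector methods for linear systems [10] and higher-order oracles for contractions [13]. None of these separates operator products from inversions, and we know of no earlier such separation for equation (1.1).

We borrow the chain and resisting oracle techniques of [17] (see also [4]), degree counting for parallel computation from [14], and the use of polynomial approximation in computation trees, as in [9]. Our constructions make the products spent at one scale of the error useless at the next scale, so the lower bounds for the separate scales add up.

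Section 2 contains the convergence results and Section 3 the lower bounds. Sections 4 and 5 give an example and the conclusions.

## 2. Convergence

Let $F(x^*)=0$ and $S(x^*,\rho)\subset\Omega$, where $0<\rho\le\infty$. Assume (1.3). Assume also that for each $x\in S(x^*,\rho)$ an operator $B(x)\in L(E_2,E_1)$ is available along with $G(x)$, such that
$$\|B(x)\|\le b,\qquad \|I-B(x)G(x)\|\le q<1. \tag{2.1}$$
These assumptions are called the conditions (A).

The operator $B$ may be one fixed approximate inverse. In Hilbert spaces, if $G(x)$ and $G(x)^{-1}$ are uniformly bounded, a small fixed positive multiple of $G(x)^*$ always satisfies (2.1).

Choose an integer $k_0\ge0$ with $q^{2^{k_0}}\le\frac14$, and define
$$c_1=\frac{bl}{1-q},\qquad r=\min\{\rho,(2c_1)^{-1/\gamma}\},\qquad k_n=k_0+\lceil\alpha n\rceil .$$
Consider the method
$$\begin{aligned}
T_{n,0}&=B(x_n), & R_{n,0}&=I-B(x_n)G(x_n),\\
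T_{n,i+1}&=T_{n,i}+R_{n,i}T_{n,i}, & R_{n,i+1}&=R_{n,i}^2\quad(0\le i<k_n),\\
x_{n+1}&=x_n-T_{n,k_n}F(x_n).
\end{aligned} \tag{2.2}$$
Iteration $n$ takes $k_n+2$ product rounds, each with at most two operator products. A Newton step instead uses $T_{n,\infty}=(B(x_n)G(x_n))^{-1}B(x_n)$ and takes one inversion round.

**THEOREM 2.1.** *Assume the conditions (A) and $\|x_0-x^*\|\le r/2$. Then the iterates of (2.2) satisfy*
$$\|x_n-x^*\|\le r\,2^{-p^n}, \tag{2.3}$$
*also when any of the iterations are replaced by Newton steps. Consequently, at most $N$ product rounds followed by $s$ inversion rounds give a point $x$ with*
$$\|x-x^*\|\le r\exp(-c\,\Delta(N,s)), \tag{2.4}$$
*where $c>0$ depends only on $\gamma$ and $k_0$.*

*Proof.* Induction on $i$ gives
$$I-T_{n,i}G(x_n)=R_{n,0}^{2^i},\qquad T_{n,i}=\sum_{j<2^i}R_{n,0}^{\,j}B(x_n),\qquad \|T_{n,i}\|\le\frac b{1-q}.$$
Put $e_n=\|x_n-x^*\|$. Then (1.3) yields
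$$e_{n+1}\le q^{2^{k_n}}e_n+c_1e_n^p ,$$
and the first term is absent for a Newton step. We have $q^{2^{k_n}}\le4^{-p^n}\le\frac12\,2^{-\gamma p^n}$ and $c_1r^\gamma\le\frac12$. Hence (2.3) follows by induction.

The first $n$ iterations of (2.2) take at most
$$\frac{\alpha n^2}2+(k_0+3)n\le\frac\alpha2(n+c_2)^2$$
rounds, where $c_2=(k_0+3)/\alpha$. So $N$ rounds suffice for some number $n\ge\sqrt{2N/\alpha}-c_2-1$ of iterations. After $s$ further Newton steps, (2.3) applies with $p^{n+s}\ge p^{-c_2-1}\Delta(N,s)$. This proves (2.4). ∎

Method (2.2) discards its approximate inverse after each iteration. Section 3 shows that, in the worst case, little is lost by doing so. For semialgebraic $F$ the old inverse can be reused, provided the iterates are made to approach $x^*$ along a ray. Locally Lipschitz semialgebraic maps always satisfy (1.3) for some $\gamma$ [6].

Fix a vector $v$, a number $\lambda>1$ and an integer $k$. Consider the method
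$$t_{n+1}=t_n^\lambda,\qquad x_{n+1}=x_n-T_nF(x_n)+t_{n+1}v, \tag{2.5}$$
where $T_{n+1}$ is obtained from $T_n$ by $k$ steps $T\mapsto2T-TG(x_{n+1})T$. The numbers $t_n$ are prescribed constants.

**THEOREM 2.2.** *Let $E_1=E_2=\mathbb R^d$, let $F$ be semialgebraic and locally Lipschitz, and assume the conditions (A) with $G(x)\in\partial F(x)$. Let $\lambda>1$, $a>0$ and $\lambda(1+a)<p$. For every $v\neq0$ outside a semialgebraic set of dimension less than $d$, there are $k$ and $\bar t\in(0,1)$ with the following property. If $0<t_0\le\bar t$ and*
$$\|x_n-x^*-t_nv\|\le t_n^{1+a},\qquad\|I-T_nG(x_n)\|\le t_n \tag{2.6}$$
*hold for $n=0$, then they hold for all $n$. In particular, (2.5) converges with Q-order $\lambda$.*

*Proof.* We use four standard facts about semialgebraic sets and maps [5].

- A map on an open subset of $\mathbb R^d$ is $C^1$ outside a relatively closed set of dimension less than $d$.
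- For nonempty $X$, one has $\dim(\overline X\setminus X)<\dim X$.
- If $\dim X\le d$, the points over which a projection of $X$ has infinite fibres form a set of dimension less than $d$.
- A continuous map on a compact set is Hölder continuous.

Shrink $\rho$ so that $F$ is Lipschitz on $S(x^*,\rho)$. The bounded map $W(t,u)=F'(x^*+tu)$, where $t>0$ and $t\|u\|<\rho$, is defined and continuous outside a set of dimension at most $d$. The closure of that set meets $\{t=0\}$ in dimension less than $d$. The graph of $W$ has dimension $d+1$, so its closure meets $\{t=0\}$ in dimension at most $d$.

Hence, for $v$ outside a closed semialgebraic set of dimension less than $d$, the map $W$ is continuous on some $(0,\mu)\times S(v,\mu)$ and has finitely many cluster values at each $(0,u)$ with $u\in S(v,\mu)$. The cluster set is a decreasing intersection of compact connected sets, so it is a single point. Thus $W$ extends continuously and semialgebraically to $t=0$. Near $(0,v)$ the extension is Hölder with some exponent $\beta\in(0,1]$.

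Choose $k$ with $2^ka\beta\ge3$, and assume (2.6) for $n$. The constants $C$ below do not depend on $n$, and $\bar t$ is taken small. By (2.1), $\|G(x_n)^{-1}\|\le b/(1-q)$, so $\|T_n\|\le2b/(1-q)$. By (1.3),
$$\|x_{n+1}-x^*-t_{n+1}v\|\le Ct_n^2+Ct_n^p\le t_n^{\lambda(1+a)}=t_{n+1}^{1+a}.$$
Both $(x_n-x^*)/t_n$ and $(x_{n+1}-x^*)/t_{n+1}$ therefore lie within $t_n^a$ of $v$. Since $a<1$, we get $\|G(x_{n+1})-G(x_n)\|\le Ct_n^{a\beta}$. Each Schulz step squares the residual operator, so
$$\|I-T_{n+1}G(x_{n+1})\|\le(Ct_n^{a\beta})^{2^k}\le t_n^2\le t_{n+1}.$$
This completes the induction. Finally, $\|x_n-x^*\|/t_n\to\|v\|$, which gives the Q-order. ∎

## 3. Optimality

In this section $C$ denotes constants that may change from line to line. Put
$$n_j=\max\{1,\lfloor\alpha j-11\log_2j\rfloor\},\qquad j\ge1,$$
so that $n_j\le j$. We divide the rounds of a run into consecutive stages. Stage $j$ ends with its $n_j$-th round or with its first inversion round, whichever comes earlier. A finite run is extended by empty product rounds.

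**LEMMA 3.1.** *Let the numbers $a_j\ge0$ satisfy*
$$a_j\le p\,a_{j-1}+C_0\,j^9\,2^{n_j},\qquad j\ge1. \tag{3.1}$$
*If a round of stage $J$ is preceded by exactly $N$ product rounds and $s$ inversion rounds, then*
$$a_J\le(N+2)^C\Delta(N,s),$$
*where $C$ depends only on $\gamma$, $a_0$ and $C_0$.*

*Proof.* We have $2^{n_j}\le2+p^jj^{-11}$. Dividing (3.1) by $p^j$ and summing gives $a_j\le Cp^j$.

Exactly $u=J-1-s$ of the first $J-1$ stages contain no inversion round, and $u\le N$. The $i$-th of these stages has index at least $i$. The function $\alpha j-11\log_2j$ is eventually increasing, so this stage has at least $\alpha i-11\log_2i-C$ rounds. Therefore
$$N\ge\frac{\alpha u^2}2-Cu\log_2(N+2),$$
which gives $u\le\sqrt{2N/\alpha}+C\log_2(N+2)$. Substitute this into $a_J\le Cp^{s+u+1}$. ∎

Fix $\omega\in(0,1/9]$. The equations constructed below satisfy, for all $x$,
$$\|G(x)-I\|\le\omega,\qquad\|F(x)-G(x)(x-x^*)\|\le\omega\|x-x^*\|^p,\qquad\|x^*\|\le2. \tag{3.2}$$
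Theorem 2.1 applies to all of them with $B=I$, $k_0=0$ and $x_0=0$, because then $r\ge4$. We shall prove the lower bound
$$\|x-x^*\|\ge\exp\big(-(N+2)^C\Delta(N,s)\big). \tag{3.3}$$

**THEOREM 3.2.** *(a) There is a map $F:\ell^2\to\ell^2$ that is Fréchet differentiable everywhere, is $C^\infty$ away from its zero $x^*$, and satisfies (3.2) with $G=F'$, such that the following holds. In every run in model (H), each vector $x$ stored after $N$ product rounds and $s$ inversion rounds satisfies (3.3). The constant $C$ depends only on $\gamma$, $\omega$ and the supports of the initial vectors.*

*(b) Suppose that a method in model (H) may also introduce finitely many arbitrary vectors before each round, and that all its choices are deterministic functions of the vectors obtained so far. Then (3.3) holds throughout its run for some Fréchet differentiable map satisfying (3.2), with $C=C(\gamma,\omega)$.*

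*Proof.* **The operator.** Let $\mathbf e_0,\mathbf e_1,\dots$ be the standard basis and write $x=\sum\xi_i\mathbf e_i$. Let $H_m=\operatorname{span}\{\mathbf e_0,\dots,\mathbf e_{m-1}\}$ and $\Lambda\mathbf e_i=\mathbf e_{i+1}$. Put
$$\kappa=\frac\omega{104},\qquad A=I-\kappa\Lambda,\qquad x^*=A^{-1}\mathbf e_0=\sum_{i\ge0}\kappa^i\mathbf e_i,$$
$$f(x)=\|Ax-\mathbf e_0\|,\qquad\vartheta(x)=\Big(\frac{f(x)}{1+f(x)}\Big)^p,\qquad t_i(x)=\kappa^{2i}+\sum_{k\ge i}\xi_k^2 .$$
Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Define $\Phi(x^*)=0$ and
$$\Phi(x)=\sum_{i\ge0}\chi\Big(\frac{t_i(x)}{\vartheta(x)^2}\Big)\xi_i\mathbf e_i\quad(x\ne x^*),\qquad F(x)=Ax-\mathbf e_0+\kappa\Lambda\Phi(x).$$
The numbers $t_i(x)$ decrease to zero. Hence, near any $x\ne x^*$, only finitely many coordinates of $x-\Phi(x)$ are nonzero. So $F$ is $C^\infty$ there.

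**Verification of (3.2).** Fix $x\neq x^*$. Let $i_0$ be the first index with $t_{i_0}\le2\vartheta^2$, and let $P$ be the projection onto the coordinates $i\ge i_0$. For $i<i_0$, both $\chi$ and $\chi'$ vanish at $t_i/\vartheta^2$. Since $\kappa^{i_0}\le\sqrt2\,\vartheta$, we have
$$\|\Phi(x)\|\le\|Px\|\le\sqrt2\,\vartheta,\qquad\|P(x-x^*)\|\le3\vartheta .$$
For $i\ge i_0$ and every $h\in\ell^2$,
$$\big|(t_i/\vartheta^2)'h\big|\le\frac{2\sqrt2\,\|Ph\|}{\vartheta}+\frac{8|f'(x)h|}{f}.$$
It follows that
$$\|\Phi'(x)h\|\le9\|Ph\|+23\,\frac\vartheta f\,|f'(x)h|. \tag{3.4}$$
Since $\vartheta\le f$ and $\|f'(x)\|\le\|A\|\le4/3$, this gives $\|\Phi'(x)\|\le40$. Thus $\|F'(x)-I\|\le41\kappa\le\omega$.

For $h=x-x^*$ we have $f'(x)h=f$, so (3.4) gives $\|\Phi'(x)h\|\le50\vartheta$. Also $\vartheta\le f^p\le2\|h\|^p$. Therefore
$$\|F(x)-F'(x)h\|=\kappa\|\Phi(x)-\Phi'(x)h\|\le52\kappa\vartheta\le\omega\|h\|^p .$$
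Finally, $\|\Phi(x)\|=O(\|h\|^p)$, so $F'(x^*)=A$ exists. This proves (3.2).

**Evaluations in $H_m$.** Let $x\in H_m$ with $m\ge1$. Then
$$F(x)\in H_{m+1},\qquad\|x-x^*\|\ge\kappa^m. \tag{3.5}$$
Hence $f\ge\kappa^m/2$ and $\vartheta\ge(\kappa^m/3)^p>\kappa^{p(m+1)}$. So $t_i=\kappa^{2i}<\vartheta^2$ for all $i\ge p(m+1)$.

Differentiation gives
$$F'(x)=I-\kappa\Lambda\operatorname{diag}\big(1-\chi(t_i/\vartheta^2)\big)+\kappa\sum_{i<m}\xi_i\,\mathbf e_{i+1}\otimes\nabla\big[\chi(t_i/\vartheta^2)\big].$$
These gradients lie in $H_{m+1}$, because $\nabla t_i\in H_m$ and $\nabla f=A^*(Ax-\mathbf e_0)/f\in H_{m+1}$. Thus the matrix of $F'(x)-I$ can be nonzero only at the positions
$$(i,k)\ \text{ with } i,k\le m,\qquad\text{and}\qquad(i+1,i)\ \text{ with } i<p(m+1). \tag{3.6}$$
By integration, the same is true of $[x,y;F]-I$ for $x,y\in H_m$.

**One stage.** Say that an operator $T$ has type $(M,\beta)$ if both $T$ and $T^*$ map $H_k$ into $H_{k+\beta}$ for every $k\ge M$. Linear combinations and adjoints preserve the type. A product of types $(M,\beta)$ and $(M,\beta')$ has type $(M,\beta+\beta')$. Type $(M,0)$ means that $T$ commutes with the orthogonal projections onto all $H_k$, $k\ge M$, so inversion preserves this type.

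Suppose that at the start of stage $j$ all vectors lie in $H_M$ and all operators have type $(M,0)$, where $M=M_{j-1}$. For $j=1$ this holds with a suitable $M_0\geq1$.

Consider a round that starts with vectors in $H_{M+\beta}$ and operators of type $(M,\beta)$. By (3.5) and (3.6), this description holds after the evaluations with $\beta+1$ in place of $\beta$. After the products it holds with $2\beta+2$. So after $t$ product rounds of the stage we may take $\beta=2^{t+1}-2$.

All points evaluated in the stage therefore lie in $H_m$, where $m=M+2^{n_j+1}$. Put $M_j=\lceil p(m+1)\rceil+1$. By (3.5) and (3.6), all old and all newly evaluated objects are vectors in $H_{M_j}$ or operators of type $(M_j,0)$. Every permitted operation, including inversion, preserves this property. It therefore holds throughout the stage and at the start of the next one. Moreover,
$$M_j\le pM_{j-1}+2^{n_j+2}+4 .$$
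By (3.5), each vector stored in stage $j$ or earlier is at distance at least $\kappa^{M_j}$ from $x^*$. Lemma 3.1 with $a_j=M_j\ln(1/\kappa)$ proves (a).

**Arbitrary vectors.** For a linear isometry $U$ of $\ell^2$ into itself, put $u_i=U\mathbf e_i$, $Z=(U\ell^2)^\perp$ and
$$F_U(x)=(I-UU^*)x+UF(U^*x).$$
This map satisfies (3.2) with the zero $Ux^*$. Treat the initial vectors as introduced vectors, and take $M_0=1$.

Let $m_k$ be the bound on the supports obtained above after round $k$. It depends only on the kinds of the first $k$ rounds. The preceding proof applies to $F_U$ with $Z\oplus UH_m$ in place of $H_m$, provided the vectors introduced before round $k+1$ are orthogonal to all $u_i$ with $i\ge m_k$.

We arrange this by choosing the $u_i$ during the run. Fix any unit vector $u_0$. Once the method has introduced its vectors and declared round $k+1$, choose orthonormal $u_i$, $m_k\le i<m_{k+1}$, orthogonal to the earlier $u_i$ and to all introduced vectors. Let $V$ be the span of the introduced vectors and of the $u_i$ now fixed.

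Complete the sequence $(u_i)$ in $V^\perp$ in any way. The vectors obtained up to the end of this round lie in $V\oplus\overline{\operatorname{span}}\{u_i:i\ge m_{k+1}\}$, and they are orthogonal to the second summand. So they lie in $V$. For two completions, the isometry between these sums that fixes $V$ and matches the remaining $u_i$ intertwines all evaluations and operations. The vectors obtained, and hence the choices of the method, are therefore independent of the completion. Continuing in this way defines $U$ and proves (b). ∎

The next theorem shows that the same rate is optimal in dimension two. Each stage introduces a new parameter $\tau$. All answers given to the method are piecewise polynomial in $\tau$, whereas the solution depends on $1/(1+\tau)$.

**THEOREM 3.3.** *For every method in model (P) there are a map $F:\mathbb R^2\to\mathbb R^2$ and a selection $G(x)\in\partial F(x)$ with the following properties. The map $F-I$ is $\omega$-Lipschitz, $F$ is $\gamma$-order semismooth at its zero $x^*$, and (3.2) holds for every selection from $\partial F$. Every point $x$ evaluated in a round preceded by $N$ product rounds and $s$ inversion rounds satisfies (3.3), with $C=C(\gamma,\omega,w)$.*

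An output of the method can be counted as one more evaluation point, so (3.3) covers outputs as well.

*Proof.* Put $\omega_j=2^{-j-2}\omega$. We construct continuous piecewise affine maps
$$F_0=I,\qquad F_j=F_{j-1}\circ\Psi_j,\qquad\operatorname{Lip}(\Psi_j-I)\le\omega_j ,$$
each with finitely many pieces. For $i<j$ we then have
$$\operatorname{Lip}(\Psi_{i+1}\circ\dots\circ\Psi_j-I)\le\prod_{k>i}(1+\omega_k)-1\le2^{-i-1}\omega. \tag{3.7}$$
In particular, $F_j$ has a unique zero $z_j$. Define $G_j(x)$ to be the Jacobian of $F_j$ at $x+(t,t^2)$ for all small $t>0$. This is well defined, because a line meets the parabola at most twice.

Let $X_0$ consist of one unit vector, and let $R_0=1$. Let $X_j$ consist of $X_0$ and all points evaluated in the first $j$ stages of the run on $(F_j,G_j)$. These stages have at most $j^2$ rounds, so $X_j$ has at most $m=wj^4+1$ points. We shall arrange that $0<R_j\le R_{j-1}$ and
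$$\Psi_j=I\ \text{ near }X_{j-1},\qquad\|x-z_j\|\ge R_j\quad(x\in X_j). \tag{3.8}$$

**Step 1: a family of maps.** Suppose the construction is complete up to $j-1$. At most $m$ lines join $z_{j-1}$ to the points of $X_{j-1}$. Take orthonormal coordinates $(\xi,\eta)$ centred at $z_{j-1}$ whose $\xi$-axis makes an angle of at least $\pi/(2m)$ with each of these lines. Put
$$h=\frac{R_{j-1}}{3m},\qquad\delta=h^p .$$
Since $\sin(\pi/(2m))\ge1/m$, the points $(\xi_i,\eta_i)$ of $X_{j-1}$ satisfy $|\eta_i|\ge3h$, and the numbers $\theta_i=\xi_i/\eta_i$ satisfy $|\theta_i|\le m$.

For $0<\tau<\omega_j/(m+2)$ define
$$\sigma=\frac{\delta\tau}{1+\tau},\qquad u_i=\xi+\sigma-\theta_i\eta,\qquad\varphi=\sigma+\min_i\max\{\tau u_i,\,-\tau^2u_i\},$$
$$g=\delta\tau\max\{0,\,|\eta|/h-1\},\qquad\psi=\max\{\varphi-g,\,0\},\qquad\Psi_j(\xi,\eta)=(\xi+\psi,\ \eta).$$
Then $\operatorname{Lip}\psi\le\tau(m+1)+\tau h^\gamma\le\omega_j$.

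At $(\xi_i,\eta_i)$ we have $u_i=\sigma$, so $\varphi\le(1+\tau)\sigma=\delta\tau$, while $g\ge2\delta\tau$. Hence $\psi=0$ near $X_{j-1}$. The first $j-1$ stages of the run are therefore unchanged, whatever the value of $\tau$.

Since $\varphi\ge\sigma>0$, we have $\psi=\varphi$ on the strip $|\eta|\le h$. Every affine piece of $\varphi$ takes the value $\sigma$ at $(-\sigma,0)$. Thus
$$z_j=(-\sigma,0),\qquad\|z_j-z_{j-1}\|\le\omega_jR_{j-1}. \tag{3.9}$$
Any affine piece of $\psi$ takes one of the values $\sigma$, $\sigma+\delta\tau$, $0$ at $z_j$. The last two occur only for pieces outside the strip, where $\|x-z_j\|^p\ge\delta$. Consequently, if $\Psi_j$ agrees near $x$ with an affine map $\mathcal B$, then
$$\|\mathcal B(z_j)-z_{j-1}\|\le\tau\|x-z_j\|^p. \tag{3.10}$$

The denominator of $\sigma$ cancels in every piece of $\varphi$:
$$\begin{aligned}
\sigma+\tau u_i&=\delta\tau+\tau(\xi-\theta_i\eta),\\
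\sigma-\tau^2u_i&=\delta\tau(1-\tau)-\tau^2(\xi-\theta_i\eta).
\end{aligned} \tag{3.11}$$
So $\Psi_j$ can be evaluated with at most $2m+2$ comparisons of affine functions whose coefficients are polynomials of degree at most two in $\tau$.

**Step 2: running stage $j$.** We keep $\tau$ undetermined in an open interval $Y$, initially $(0,\omega_j/(m+2))$. All numbers stored before the stage are constants.

Put $D=2^{n_j+2}$. Whenever the sign of a nonzero polynomial in $\tau$ of degree less than $D$ is needed, we replace $Y$ by a longest open subinterval without zeros of that polynomial. This divides the length of $Y$ by at most $D$.

Suppose the method evaluates a point $x(\tau)$ whose coordinates are polynomials of degree at most $d$. Apply $\Psi_j,\Psi_{j-1},\dots,\Psi_1$ in turn to $x(\tau)+(t,t^2)$. This needs at most $j(2m+2)$ comparisons. Only $\Psi_j$ depends on $\tau$. By (3.11), each comparison asks for the sign, for small $t>0$, of an expression
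$$P_0(\tau)+tP_1(\tau)+t^2P_2(\tau),\qquad\deg P_i\le d+2 .$$
Fixing the signs of $P_0,P_1,P_2$ fixes its outcome.

The selected pieces compose to an affine map that agrees with $F_j$ on a small arc of the parabola. Such an arc affinely spans the plane, so the linear part of this map is $G_j(x(\tau))$. On the reduced interval, $F_j(x(\tau))$ and $G_j(x(\tau))$ are therefore polynomials of degree at most $d+2$.

We fix the signs tested by the method in the same way. A product round thus raises the degree bound from $d$ to $2d+4$. After $i\le n_j$ product rounds the bound is $4(2^i-1)\le D-4$, so all the degrees above are indeed less than $D$. If an inversion round occurs, we pause after its evaluations. Its computation will be performed once $\tau$ has been fixed, and the stage then ends.

The number of signs fixed in the stage is at most
$$j\cdot wj^2\,\big(1+3j(2m+2)\big)\le Cj^8 .$$
Since $D\le2^{j+2}$, the final interval satisfies
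$$\ln(1/|Y|)\le Cj^9. \tag{3.12}$$

**Step 3: choice of $\tau$.** For each point $(\xi(\tau),\eta(\tau))$ evaluated in the stage, put
$$Q(\tau)=(1+\tau)\xi(\tau)+\delta\tau .$$
Then $\deg Q<D$ and $Q(-1)=-\delta$. The distance from this point to $z_j$ is at least $|\xi(\tau)+\sigma|\ge|Q(\tau)|/2$.

Together these polynomials have at most $mD$ complex roots. We can therefore fix $\tau\in Y$ at distance at least $\mu=|Y|/(4mD)$ from all of them. Each root $\zeta$ satisfies
$$|1+\zeta|\le|\tau-\zeta|+2\le\frac3\mu|\tau-\zeta| .$$
Factoring $Q$ now gives
$$|Q(\tau)|=\delta\prod_\zeta\frac{|\tau-\zeta|}{|1+\zeta|}\ge\delta\Big(\frac\mu3\Big)^D .$$

Set $R_j=\frac\delta2(\mu/3)^D$. The new points satisfy (3.8). So do the old ones, because $|\eta_i|\ge3h\ge R_j$. By (3.12) and the definition of $\delta$, the numbers $a_j=\ln(2/R_j)$ satisfy (3.1). This completes the induction.

**Step 4: the limit.** Each $\Psi_j$ fixes the point of $X_0$, so $\|\Psi_j(x)-x\|\le\omega_j(\|x\|+1)$. By (3.7), the limits
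$$\Theta_i=\lim_{j\to\infty}\Psi_{i+1}\circ\dots\circ\Psi_j$$
exist locally uniformly, and $\operatorname{Lip}(\Theta_i-I)\le2^{-i-1}\omega$. In particular, each $\Theta_i$ is a homeomorphism. Put $F=\Theta_0$, so that $F=F_i\circ\Theta_i$.

By (3.9), the points $z_j$ converge to the zero $x^*$ of $F$, and $\|x^*-z_j\|\le R_j/2$. Hence $\|x^*\|\le\frac12$ and
$$\|x-x^*\|\ge R_j/2=e^{-a_j},\qquad x\in X_j. \tag{3.13}$$

We check that the answers given in the run are valid for $F$. Let $x\in X_j$ and $i\ge j$. Then $\Theta_i(x)=x$ and $F_i=F_j$ near $x$, so $F(x)=F_j(x)$ and $G_i(x)=G_j(x)$.

The map $F_i$ has Jacobian $G_j(x)$ on an open set $O$ with $x\in\overline O$. The open set $\Theta_i^{-1}(O)$ also has $x$ in its closure, and almost everywhere on it
$$F'=G_j(x)\Theta_i'=G_j(x)+O(2^{-i}).$$
Letting $i\to\infty$ shows that $G_j(x)\in\partial F(x)$.

Define $G=G_j$ on $X_j$, and choose $G(x)\in\partial F(x)$ arbitrarily elsewhere. The run on $(F,G)$ is then the run we have constructed. So (3.13) and Lemma 3.1 give (3.3).

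**Step 5: semismoothness.** We claim that, outside finitely many lines,
$$\|F_j(x)-F_j'(x)(x-z_j)\|\le L_j\|x-z_j\|^p, \tag{3.14}$$
where $L_0=0$ and $L_j=(1+\omega_j)^2L_{j-1}+2\omega_j$.

Let $\mathcal B$ be the affine piece of $\Psi_j$ at $x$, and let $\mathcal A$ be that of $F_{j-1}$ at $\Psi_j(x)$. The vector in (3.14) equals
$$\mathcal A(\mathcal B(z_j))=\mathcal A(z_{j-1})+\mathcal A'\big(\mathcal B(z_j)-z_{j-1}\big).$$
By induction, the first term has norm at most
$$L_{j-1}\|\Psi_j(x)-\Psi_j(z_j)\|^p\le(1+\omega_j)^2L_{j-1}\|x-z_j\|^p .$$
The second has norm at most $2\omega_j\|x-z_j\|^p$, by (3.7) and (3.10). This proves the claim. Also $L_j\le\frac\omega2e^{\omega/2}\le\omega$.

Let $\phi\ge0$ be smooth and compactly supported. Integrate (3.14) against $\phi$. Integration by parts and locally uniform convergence let us pass to the limit:
$$\Big\|\int\phi(y)\big[F(y)-F'(y)(y-x^*)\big]dy\Big\|\le\omega\int\phi(y)\|y-x^*\|^pdy .$$
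Now let $\phi$ run through standard mollifiers concentrating at a point $x$ where $F$ is differentiable. Integration by parts gives $\int\phi F'\to F'(x)$. So the second inequality in (3.2) holds with $F'(x)$. Taking limits and convex combinations extends it to all elements of $\partial F(x)$ at every $x$. The first inequality in (3.2) follows from $\operatorname{Lip}(F-I)\le\omega$.

Finally, let $\|v\|=1$ and $y(t)=F(x^*+tv)$. For almost every $t$ we have $y'(t)\in\partial F(x^*+tv)v$ [8]. Hence $\|(y(t)/t)'\|\le\omega t^{\gamma-1}$, which is integrable at zero. So $F$ is directionally differentiable at $x^*$. ∎

**COROLLARY 3.4.** *Consider the equations satisfying (3.2) in model (H), or in model (P) with fixed $w$. Let $K=\log_2\ln(1/\varepsilon)$ and $\varepsilon\to0$. The following statements hold in the worst case.*

*(i) A method with boundedly many product rounds per iteration, and with inversions only in a finite initialization, has no R-order greater than one.*

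*(ii) Without inversions, the least number of rounds that guarantees accuracy $\varepsilon$ from $x_0=0$ is*
$$\frac{K^2}{2\alpha}+O(K\log K).$$

*(iii) A method that guarantees this accuracy with $O(K)$ product rounds needs at least $K/\alpha-O(\sqrt K)$ inversion rounds. Newton's method needs at most $K/\alpha+O(1)$.*

*Proof.* In (i), we have $N=O(n)$ and $s=O(1)$ after $n$ iterations. Then (3.3) gives $\ln(1/\|x_n-x^*\|)\le2^{O(\sqrt n)}$, which excludes every R-order greater than one.

By (3.3), accuracy $\varepsilon$ requires
$$K\le\alpha s+\sqrt{2\alpha N}+C\log_2(N+2).$$
By (2.4), the inequality $K+C\le\alpha s+\sqrt{2\alpha N}$ is sufficient. Statements (ii) and (iii) follow. ∎

**REMARK 3.5.** Statement (i) cannot be avoided by starting closer to the solution. In Theorem 3.2(a), one equation serves for the dense set of finitely supported starting points. In model (P), take an inverse free method with bounded work per round and countably many initial data, such as all rational pairs $(x_0,T_0)$. Starting the $i$-th run in round $i$ combines all these runs into one method of model (P). Theorem 3.3 then gives one equation on which none of them has R-order greater than one.

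## 4. Example

The figures below come from the proved estimates and are not floating point experiments.

**EXAMPLE 4.1.** We change the constant terms in Example 3.2 of [3] so that the solution lies on both kinks:
$$F(\xi,\eta)=\big(3\xi^2\eta+\eta^2+|\xi-1|,\ \ \xi^4+\xi\eta^3+|\eta|-1\big),\qquad x^*=(1,0).$$
The polynomial part has a locally Lipschitz derivative, and $|u|=\operatorname{sgn}(u)u$. So (1.3) holds with $\gamma=1$. The generalized Jacobian at the solution and our choice of $B$ are
$$\partial F(x^*)=\Big\{\begin{pmatrix}s_1&3\\4&s_2\end{pmatrix}:|s_1|,|s_2|\le1\Big\},\qquad B=\begin{pmatrix}0&1/4\\1/3&0\end{pmatrix}.$$
Then $\|I-BV\|\le1/3$ for all $V\in\partial F(x^*)$. Hence the conditions (A) hold near $x^*$ with $q=1/2$, and we may take $k_0=1$.

The first $n$ iterations of (2.2) take $n(n+5)/2$ product rounds. Table 1 shows the resulting exchange of inversions for products.

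TABLE 1. Pairs $(s,N)$ that guarantee the error $r\,2^{-1024}$ in Example 4.1.

| Inversion rounds $s$ | 10 | 8 | 6 | 4 | 2 | 0 |
|---|---|---|---|---|---|---|
| Product rounds $N$ | 0 | 7 | 18 | 33 | 52 | 75 |

This equation is semialgebraic, so method (2.5) is asymptotically faster than (2.2). If both coordinates of $v$ are nonzero, then $G(x^*+tu)$ equals a fixed matrix plus $O(t)$ for $u$ near $v$. The proof of Theorem 2.2 then gives $\|I-T_nG(x_{n+1})\|=O(t_n)$. One Schulz step per iteration therefore suffices for each order $\lambda<2$.

## 5. Conclusion

For smooth regular equations, inverse free methods keep the order of Newton's method with a bounded number of products per iteration. For semismooth equations this fails in the worst case, in both models considered. Removing all inverses raises the number of rounds from order $\log\log(1/\varepsilon)$ to its square, and keeping the former order requires asymptotically as many inversions as Newton's method uses. The quantity (1.4) describes the whole exchange, and the restarted method (2.2) attains it with the exact leading constants.

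The obstruction comes from derivatives that change at infinitely many scales. For regular semialgebraic Lipschitz equations, every order below $1+\gamma$ can be recovered with bounded work per iteration. We do not know whether randomized division free methods can beat the bound of Theorem 3.3 in the plane.
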